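# On the convergence of temporal-difference learning with replacing traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear temporal-difference learning converges when it is trained on-policy with accumulating eligibility traces. For binary features, and for tile coding in particular, replacing traces have been a standard alternative since 1996 and are regarded as the more robust choice. Their convergence theory, however, has been limited to lookup tables. Here we determine exactly when they are guaranteed to converge with tile coding. For any discount factor in $(0,1)$, TD($\lambda$) with replacing traces and $k$ tilings converges on every finite task if and only if $k=1$, or $\lambda=0$, or $k=2$ and $\lambda=1$. In every other case it can diverge with probability one. With three or more tilings, this happens on the simple random walk with uniformly offset tiles, for every $\lambda>0$. We also prove that every local trace rule that is not additive can diverge. For $0<\lambda<1$ and discount factors near one, so can every extension of the tabular replacing trace to binary features, local or not.

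## I. Introduction

Temporal-difference (TD) learning [1] is one of the basic methods of reinforcement learning. In large problems it is combined with function approximation, to generalize between states, and with eligibility traces, to assign credit over time. With linear approximation and *accumulating* traces, Tsitsiklis and Van Roy proved that on-policy TD($\lambda$) converges with probability one [2]. Instability of linear methods is therefore usually attributed to the combination of function approximation, bootstrapping and off-policy training [3].

Singh and Sutton introduced a second kind of trace, the *replacing* trace, which is reset to one at each visit instead of being incremented [4]. For lookup tables it is known to converge, and for $\lambda=1$ it corresponds to first-visit Monte Carlo estimation [4, 5]. Sutton and Barto observed that the idea has no direct extension to function approximation. On empirical grounds, they suggested treating each binary feature as if it were a state [6, Sec. 8.4]. This prescription was used with tile coding in the classical control benchmarks [4, 7] and in robot soccer [8], and it remains a textbook algorithm [3, Ch. 12]. Other extensions have also been proposed [9]. Van Seijen et al. showed that replacing traces can lose asymptotic accuracy, but found them much more robust against divergence than accumulating traces [10]. Whether the algorithm converges has remained open. To our knowledge there is neither a proof nor a counterexample for overlapping features.

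Several other variants of TD are known to diverge on-policy. They use nonlinear approximators [2], state-dependent weights or values of $\lambda$ [11, 12], or credit that is assigned with a delay [13]. These examples do not apply to replacing traces, where the approximation is linear, $\lambda$ is constant, all time steps have the same weight, and credit decays exponentially.

In this work we settle the question for discounted tasks and every number of tilings. Apart from three special cases, the algorithm can diverge, and small step sizes do not prevent it. The reason is that a tile affects the predictions through one spatial profile, while it collects errors through another. For accumulating traces, the Fourier transforms of the two profiles vanish at the same frequencies. Replacing traces separate the zeros, and errors at the frequencies in between are amplified. A similar mechanism is known for unmatched projectors in iterative tomography [14]. We then show that the failure extends to all nonadditive local traces, and that no other extension of replacing traces avoids it.

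Section II sets up linear TD learning, and Sec. III describes traces and tile coding. Section IV states the results and proves the classification. The appendices contain two further examples, the proofs for general trace rules, and the stochastic approximation argument.

## II. Linear temporal-difference learning

### A. Tasks and updates

A fixed policy turns a finite Markov decision process into a Markov chain on a finite set $\mathcal S$. We consider two kinds of *task*. In a *continuing* task, the chain is irreducible and the discount factor satisfies $\gamma<1$. In an *episodic* task, $\gamma\le1$, independent episodes start from a fixed distribution, every state is visited with positive probability, and an additional terminal state is reached with probability one (w.p.1).

The index $t$ counts all transitions. Transition $t$ leads from $S_t$ to $S'_t$ and yields a bounded reward $R_{t+1}$, drawn independently from a law that depends only on that transition. We have $S_{t+1}=S'_t$ unless $S'_t$ is terminal, in which case $S_{t+1}$ starts a new episode.

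Each state has a feature vector $\phi(s)\in\{0,1\}^p$, and $\phi=0$ at the terminal state. Let $\Phi$ be the matrix with rows $\phi(s)^\top$, so that weights $\theta$ give the value estimates $V=\Phi\theta$. The TD update is

$$
\theta_{t+1}=\theta_t+\alpha_t\,\big(R_{t+1}-d_t^\top\theta_t\big)\,z_t,\qquad d_t:=\phi(S_t)-\gamma\phi(S'_t), \tag{1}
$$

where $z_t\in\mathbb R^p$ is the eligibility trace.

### B. Convergence and divergence

We call the step sizes *admissible* if they are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The features of a tile coding are in general linearly dependent, so we judge the algorithm by its value estimates.

We say that the algorithm *converges* if $\Phi\theta_t$ converges w.p.1 for every $\theta_0$ and all admissible step sizes. We say that it *diverges* if there is an $\bar\alpha>0$ such that, for all admissible step sizes with $\alpha_0<\bar\alpha$ and Lebesgue-almost every $\theta_0$,

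$$
\|\Phi\theta_t\|\to\infty\qquad\text{w.p.1.}
$$

A null set of initial weights has to be excluded, since $\theta=0$ is a fixed point when all rewards vanish.

## III. Eligibility traces and tile coding

Let $\lambda\in[0,1]$ and $\rho:=\gamma\lambda$. The accumulating trace is $z_t=\rho z_{t-1}+\phi(S_t)$, and the replacing trace is

$$
z_t(j)=\begin{cases}1&\text{if }\phi_j(S_t)=1,\\ \rho\,z_{t-1}(j)&\text{otherwise.}\end{cases} \tag{2}
$$

In both cases $z_{t-1}$ is read as zero at time $0$ and at the first step of each episode.

A *tile coding with $k$ tilings* consists of $k$ partitions of $\mathcal S$ into nonempty sets, called tiles. The features are the indicators of the tiles, so exactly $k$ features are active in each state. On a ring $\mathcal S=\mathbb Z_n$, where $n>k$ is a multiple of $k$, the *standard coding* has the tiles

$$
I_j=\{j,j+1,\dots,j+k-1\},\qquad j\in\mathbb Z_n. \tag{3}
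$$

Tiles whose indices agree modulo $k$ form one tiling, so the $k$ tilings are uniformly offset copies of each other.

For episodic tasks we also consider more general traces. A *trace rule* is any map, defined for every number of features, that computes $z_t$ from the sequence of feature vectors seen so far in the current episode. We only require that the trace equal the feature vector at the first step of an episode.

A rule is *local* if the trace of each feature depends only on that feature's own past activations. Formally, $z_t(j)=F(J)$, where $J$ is the set of lags $l\ge0$ such that feature $j$ was active $l$ steps ago in the current episode. We require $F(\emptyset)=0$ and $F(\{0\})=1$. For nonempty $J$, accumulating traces have $F(J)=\sum_{l\in J}\rho^l$ and replacing traces have $F(J)=\rho^{\min J}$. First-visit traces, which have been analyzed for lookup tables in [5, 15], have $F(J)=\rho^{\max J}$.

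## IV. Convergence of TD($\lambda$) with replacing traces

### A. Reduction to the mean update

We write $\langle Y\rangle$ for the long-run time average of a process $Y_t$, and define

$$
A:=\langle z_td_t^\top\rangle .
$$

Since $A$ vanishes on $\ker\Phi$, it induces a linear map $B$ on $\mathbb R^p/\ker\Phi$. The two maps have the same nonzero eigenvalues. The following criterion is a version of the differential equation method of stochastic approximation [16]. We prove it in App. C, because we need almost sure divergence as well as convergence.

**Theorem 1.** *Suppose that the traces are bounded. Suppose also that there are finite random times $\tau_0<\tau_1<\cdots$ such that the blocks $(z_t,d_t,R_{t+1})_{\tau_m\le t<\tau_{m+1}}$ are independent and identically distributed, are independent of $\tau_0$, and have lengths with finite second moment.*

1. *If all eigenvalues of $B$ have positive real part, then (1) converges.*
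2. *If $A$ has an eigenvalue with negative real part, then (1) diverges. One may take any $\bar\alpha>0$ such that $\bar\alpha\,d_t^\top z_t\le1$ always holds.*

In episodic tasks, the blocks are the episodes. In a continuing task with replacing traces, fix a finite path of positive probability that visits every state, and let the $\tau_m$ be its successive nonoverlapping completion times. At each such time the pair $(S_t,z_t)$ has the same value, because the path has overwritten every trace. The blocks are then independent and identically distributed by the strong Markov property, and their lengths have geometric tails. With $k$ tilings we have $d_t^\top z_t\le k$, so $\bar\alpha=1/k$ is allowed.

### B. Classification for tile coding

Our main result is the following.

**Theorem 2.** *Let $0<\gamma<1$, $0\le\lambda\le1$ and $k\ge1$. TD($\lambda$) with replacing traces converges for every task and every tile coding with $k$ tilings if and only if one of the following holds:*

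1. *$\lambda=0$;*
2. *$k=1$;*
3. *$k=2$ and $\lambda=1$.*

*In all other cases it diverges, with $\bar\alpha=1/k$ and for any rewards, on a random walk on a ring with the standard coding. The task can be chosen continuing or episodic. For $k\ge3$ and $\lambda>0$, it diverges on the continuing simple random walk on $\mathbb Z_n$ for every multiple $n$ of $k$ with $n\ge6k^2/(\gamma\lambda)$.*

The divergence is not caused by approximation error. If $R_{t+1}=d_t^\top\theta^*$, the true value function is exactly $\Phi\theta^*$, and $\theta_t-\theta^*$ follows (1) with zero rewards. The usual initialization $\theta_0=0$ then leads to divergence for almost every $\theta^*$.

It is not caused by bootstrapping either. The episodic counterexamples remain valid for $\gamma=1$. For $\gamma=\lambda=1$, the increments of a weight over one episode, evaluated at fixed $\theta$, add up to the Monte Carlo error at the first visit to its tile. This method diverges with three tilings.

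The ring makes the calculation exact, but it is not essential. In App. A we prove divergence on the bounded random walk, the task with which TD($\lambda$) was introduced [1]. We also give there an example that diverges for all small constant step sizes. Finally, Sarsa($\lambda$) with a single action is TD($\lambda$). Gordon's boundedness theorem for Sarsa(0) [17] therefore has no extension to Sarsa($\lambda$) with replacing traces.

### C. Other trace rules

One may try to repair the algorithm with a softer reset, or with a cap on the accumulating trace. The next theorem shows that no such local modification can be guaranteed to converge.

**Theorem 3.** *Let $0\le\gamma\le1$, and let $\mathcal F$ be a nonempty set of local rules. Suppose that there is no sequence $(h_l)_{l\ge0}$ such that*

$$
F(J)=\sum_{l\in J}h_l\qquad\text{for all }F\in\mathcal F\text{ and all finite }J .
$$

*Then (1) diverges for some episodic task with linearly independent binary features and some assignment of rules from $\mathcal F$ to the features.*

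In particular, consider a local trace that decays by the factor $\rho$ while its feature is inactive. Then $F(\{l\})=\rho^l$, so the rule can diverge unless it is the accumulating trace. Taking $\mathcal F$ to have two elements shows that even accumulating traces can diverge if different features use different decay rates.

Giving up locality does not rescue replacing traces.

**Theorem 4.** *For every $\lambda\in(0,1)$ there is a $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1]$, and consider any trace rule that agrees with (2) whenever all feature vectors seen in the episode are standard basis vectors. Then (1) diverges on some episodic task with linearly independent binary features.*

The hypothesis says that the rule reduces to the tabular replacing trace on tabular input. It covers, for example, the rule that keeps one replacing trace for each distinct feature vector and sums the feature vectors with these weights. Theorems 3 and 4 are proved in App. B.

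### D. Proof of Theorem 2

By Theorem 1, it suffices to locate the eigenvalues of $A$.

#### 1. The convergent cases

Fix $\theta$ and let $V=\Phi\theta$. If $\lambda=0$, then $z_t=\phi(S_t)$ and the classical argument applies [1, 2]. Since $\langle V(S'_t)^2\rangle\le\langle V(S_t)^2\rangle$, the Cauchy–Schwarz inequality gives

$$
\theta^\top A\theta\ge(1-\gamma)\langle V(S_t)^2\rangle .
$$

This is positive outside $\ker\Phi$, so all eigenvalues of $B$ have positive real part.

For the other two cases we collect the online increments into returns, as is done for lookup tables in [4, 5, 15]. Consider a visit to tile $j$. Let $m\ge1$ be the number of steps until the next visit to this tile or the end of the episode. Let $V_0,\dots,V_m$ be the values of the states along this segment, with $V_m=0$ in case of termination. The segment contributes

$$
\sum_{l=0}^{m-1}\rho^l(V_l-\gamma V_{l+1})
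=V_0-\sum_{l=1}^{m-1}(\gamma-\rho)\rho^{l-1}V_l-\gamma\rho^{m-1}V_m \tag{4}
$$

to the sum whose time average is $(A\theta)_j$. The subtracted coefficients are nonnegative, and they add up to $1-(1-\gamma)\sum_{l<m}\rho^l\le\gamma$.

Suppose that $k=1$. Then $V_0=\theta_j$, and each $V_l$ is either a component of $\theta$ or zero. Hence $A=\operatorname{diag}(\mu)(I-P)$, where $\mu_j>0$ is the frequency of tile $j$ and $P$ is a nonnegative matrix with row sums at most $\gamma$. By Gershgorin's theorem, all eigenvalues of $A$ have positive real part.

Suppose that $k=2$ and $\lambda=1$. Then (4) equals $V_0-\gamma^mV_m$. If the segment ends in another visit to the tile, we attribute the second term to that visit. Every visit then contributes its own value with a weight in $[1-\gamma,1]$. Thus

$$
(A\theta)_j=\sum_{s\in\text{tile }j}\psi_j(s)V(s)
$$

with coefficients $\psi_j(s)>0$ that do not depend on $\theta$. Put $\sigma_j=1$ on the first tiling and $\sigma_j=-1$ on the second, and let $f_j=\sigma_j\theta_j$. If $j'(s)$ denotes the other tile that contains $s$, then

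$$
\sigma_j(A\theta)_j=\sum_{s\in\text{tile }j}\psi_j(s)\,\big(f_j-f_{j'(s)}\big).
$$

So $-A$ is similar to the generator of a continuous-time Markov chain on the tiles. The rate between two distinct tiles is positive exactly when they intersect, and therefore each connected component is irreducible. By the Perron–Frobenius theorem, each component gives $A$ an algebraically simple eigenvalue zero, and all other eigenvalues have positive real part. The kernel consists of the $\theta$ for which $f$ is constant on components, and this is precisely $\ker\Phi$. Hence all eigenvalues of $B$ have positive real part.

#### 2. The spectrum on a ring

Consider the continuing task $S_{t+1}=S_t+X_t$ on $\mathbb Z_n$ with the coding (3). The steps are independent copies of a variable $X$ for which the chain is irreducible. For $\xi\in(0,2\pi)$, define

$$
c=\frac{k-1}2,\qquad D(\xi)=\frac{\sin(k\xi/2)}{\sin(\xi/2)},\qquad \chi(\xi)=\mathbb E\,e^{\mathrm i\xi X},\qquad W(\xi)=\frac{1-\gamma\chi(\xi)}{1-\rho\chi(\xi)} .
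$$

The stationary distribution is uniform, and $A$ is circulant. Hence $\theta_j=e^{\mathrm i\xi(j+c)}$ is an eigenvector whenever $\xi$ is a multiple of $2\pi/n$. Its values are

$$
V(s)=\sum_{j=s-k+1}^s\theta_j=D(\xi)\,e^{\mathrm i\xi s}.
$$

Let $g(s)=n\langle z_t(0)\mathbf 1\{S_t=s\}\rangle$ be the mean trace of tile $I_0$ in state $s$. The eigenvalue $a(\xi)=(A\theta)_0/\theta_0$ satisfies

$$
n\,a(\xi)=D(\xi)\,\big(1-\gamma\chi(\xi)\big)\sum_s g(s)\,e^{\mathrm i\xi(s-c)} .
$$

By (2), $g=1$ on $I_0$, and $g(s)=\rho\,\mathbb E\,g(s-X)$ elsewhere. The function

$$
\psi(s):=g(s)-\rho\,\mathbb E\,g(s-X)
$$

is therefore supported on $I_0$, and its Fourier transform is $1-\rho\chi$ times that of $g$. This gives the exact formula

$$
n\,a(\xi)=D(\xi)\,W(\xi)\sum_{s=0}^{k-1}\psi(s)\,e^{\mathrm i\xi(s-c)} . \tag{5}
$$

For $s\in I_0$ we also have $\psi(s)=1-\mathbb E_s\rho^{\tau}$. Here $\tau\ge1$ is the first return time to $I_0$ of the reversed walk, which starts at $s$ and has steps $-X$.

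For accumulating traces, the same calculation gives $\psi=1$ on $I_0$ and $na=D^2W$. The zeros of $D$ are then double zeros of $a$. We now show that replacing traces split them.

#### 3. Three or more tilings

Let $k\ge3$ and $\lambda>0$, and let $X=\pm1$ with equal probabilities. Then $\psi=1-\rho$ at the interior points of $I_0$. At both end points, $\psi=1-\rho+\kappa/2$, where $\kappa:=\rho\,(1-g(-1))$. A trace is at most $\rho$ outside its tile, so $\kappa\ge\rho(1-\rho)$. Equation (5) becomes

$$
n\,a(\xi)=\frac{1-\gamma\cos\xi}{1-\rho\cos\xi}\;D(\xi)\,\Big[(1-\rho)D(\xi)+\kappa\cos(c\xi)\Big]. \tag{6}
$$

Let $n\ge6k^2/\rho$ be a multiple of $k$, and take $\xi=2\pi/k-2\pi/n$. Using $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$ and $n-k\ge17n/18$, we find

$$
0<D(\xi)=\frac{\sin(\pi k/n)}{\sin(\pi/k-\pi/n)}\le\frac{\pi k^2}{2(n-k)}\le\frac{3\pi\rho}{34}<\frac\rho3 .
$$

Moreover $(k-1)/n\le1/27$, so

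$$
\cos(c\xi)=-\cos\Big(\frac\pi k+\frac{(k-1)\pi}n\Big)\le-\cos\frac{10\pi}{27}<-\frac13 .
$$

The bracket in (6) is therefore negative, and $a(\xi)<0$.

#### 4. Two tilings

Let $k=2$ and $0<\lambda<1$. Take a large odd number $m$, put $n=4m$, and let $X$ be $1$ or $m$ with equal probabilities.

We first compare $\psi(0)$ and $\psi(1)$. From state $1$, the reversed walk returns to $I_0=\{0,1\}$ in one step with probability $1/2$. Hence $\mathbb E_1\rho^\tau\ge\rho/2$.

From state $0$, a return after $q$ short and $q'$ long steps requires $-q-mq'\in\{0,1\}$ modulo $4m$. If $1\le q+q'\le m-2$, reduction modulo $m$ forces $q=0$, and then $q'\ge4$. Such a return thus begins with four long steps, which have probability $1/16$. It follows that $\mathbb E_0\rho^\tau\le\rho/16+\rho^{m-1}$. For large $m$, we obtain

$$
\psi(0)-\psi(1)\ge\rho/4 .
$$

Now take $\xi=\pi-\delta$ with $\delta=2\pi/n$. Then $D(\xi)=2\sin(\delta/2)>0$. Since $m$ is odd and $m\delta=\pi/2$, we have $\chi(\xi)=(\mathrm i-e^{-\mathrm i\delta})/2$, so $\operatorname{Im}\chi\ge1/2$. Consequently,

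$$
\operatorname{Im}W=-\frac{(\gamma-\rho)\operatorname{Im}\chi}{|1-\rho\chi|^2}\le-\frac{\gamma-\rho}8,\qquad |W|\le\frac2{1-\rho}.
$$

The sum in (5) equals $-\mathrm i\,(\psi(0)-\psi(1))+O(\delta)$. Therefore

$$
\frac{n\operatorname{Re}a(\xi)}{D(\xi)}=\big(\psi(0)-\psi(1)\big)\operatorname{Im}W+O(\delta)\le-\frac{\rho(\gamma-\rho)}{32}+O(\delta),
$$

which is negative for large $m$.

#### 5. Episodic tasks

Start the walk uniformly on the ring, and terminate it at each step with probability $1-\beta$, where $0<\beta<1$. All states are still visited equally often. The conditional mean of $d_t^\top\theta$ is now $(1-\beta\gamma\chi)V(S_t)$, and $g(s)=\beta\rho\,\mathbb E\,g(s-X)$ outside $I_0$. Hence (5) holds with $\gamma$ replaced by $\beta\gamma$ and with the same $\lambda$. Both constructions apply, even if $\gamma=1$. This proves Theorem 2. ∎

## V. Conclusion

We have determined when discounted TD($\lambda$) with replacing traces and tile coding is guaranteed to converge. The guarantee holds for $\lambda=0$, for one tiling, and for two tilings at $\lambda=1$. It fails for all other parameters, including those commonly used in practice. More generally, a local trace can have such a guarantee for all binary features only if it is additive.

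The counterexamples are not large. For the simple random walk, solving the recursion for $g$ gives

$$
g(-1)=\frac{\eta+\eta^{n-k}}{1+\eta^{n-k+1}},\qquad \eta=\frac{1-\sqrt{1-\rho^2}}{\rho}.
$$

For $\rho=0.9$, three tilings and $21$ states, the bracket in (6) is about $-0.019$ at $\xi=4\pi/7$, so the algorithm diverges. The growth can be slow, however. For ten tilings of ten tiles each, with $\gamma=0.99$ and $\rho=0.9$, Eq. (6) gives $a\approx-1.3\times10^{-3}$ at $\xi=0.18\pi$. At step size $0.01$, the mean update multiplies this mode by $e$ about once in $80{,}000$ steps. Good performance in short experiments is thus compatible with our results.

Our proof of almost sure divergence on random trajectories uses decreasing step sizes; for constant step sizes we have treated a deterministic task. We have also not determined the smallest possible $\gamma_0$ in Theorem 4.

## Appendix A: Two further examples

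### 1. The bounded random walk

Let $\mathcal S=\{1,\dots,2N-1\}$. Episodes start at $N$, move by $\pm1$ with equal probabilities, and terminate at $0$ or $2N$. The tiles are the nonempty sets $I_j\cap\mathcal S$ with $j\in\mathbb Z$, so there are $p=2N+k-2$ features.

**Proposition 5.** *Let $k\ge3$, $\gamma\le1$ and $0<\gamma\lambda<1$. For all sufficiently large $N$, TD($\lambda$) with replacing traces diverges on this task.*

*Proof.* We use the moment method for locally Toeplitz matrices [18]. With $T$ the length of an episode, put

$$
w_j(s)=\frac1N\,\mathbb E\sum_{t<T}z_t(j)\mathbf 1\{S_t=s\}.
$$

The matrix $\tilde A=(\mathbb ET/N)A$ has entries

$$
\tilde A_{jl}=\sum_s w_j(s)\Big[\phi_l(s)-\frac\gamma2\big(\phi_l(s-1)+\phi_l(s+1)\big)\Big].
$$

The expected number of visits to $s$ is $\min(s,2N-s)$. Hence $w_j(s)=f(s/N)$ on the tile, where $f(x)=\min(x,2-x)$. Outside the tile,

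$$
w_j(s)=\frac\rho2\big(w_j(s-1)+w_j(s+1)\big), \tag{A1}
$$

with $w_j(0)=w_j(2N)=0$. Since $z_t(j)\le\rho^{\operatorname{dist}(S_t,I_j)}$, we have $0\le w_j(s)\le\rho^{\operatorname{dist}(s,I_j)}$. It follows that

$$
|\tilde A_{jl}|\le C\rho^{|j-l|}, \tag{A2}
$$

with $C$ independent of $N$.

Let $N\to\infty$ and $j/N\to x\in(0,2)$. Every pointwise subsequential limit of $w_j(j+\cdot)$ is bounded, equals $f(x)$ on $I_0$, and satisfies (A1) on the rest of $\mathbb Z$. The only such function is $f(x)g$, where $g(s)=\eta^{\operatorname{dist}(s,I_0)}$ and $\eta<1$ is as in Sec. V. Thus, for fixed integers $u$ and $v$,

$$
\tilde A_{j+u,\,j+v}\to f(x)\,a_{v-u}
$$

for a summable sequence $(a_l)$. The calculation leading to (6), carried out on $\mathbb Z$, shows that $\hat a(\xi)=\sum_la_le^{\mathrm il\xi}$ is the right-hand side of (6) with $\kappa=\rho(1-\eta)>0$. This function is real. It is negative on an interval just below $2\pi/k$, where $D$ decreases to zero and $\cos(c\xi)$ tends to $-\cos(\pi/k)<0$.

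By (A2) and dominated convergence, for every integer $q\ge0$,

$$
\frac1p\operatorname{tr}\tilde A^q\to\frac1{4\pi}\int_0^2\!\!\int_0^{2\pi}\big(f(x)\hat a(\xi)\big)^q\,d\xi\,dx .
$$

The norms of $\tilde A$ are uniformly bounded by (A2), so we may sum the exponential series. For every fixed $r>0$,

$$
\frac1p\operatorname{tr}e^{-r\tilde A}\to\frac1{4\pi}\int_0^2\!\!\int_0^{2\pi}e^{-rf(x)\hat a(\xi)}\,d\xi\,dx .
$$

Choose $r$ so large that the limit exceeds one. If all eigenvalues of $\tilde A$ had nonnegative real part, the left-hand side would have modulus at most one. So for all large $N$ some eigenvalue has negative real part, and Theorem 1 applies. ∎

### 2. Constant step sizes

**Proposition 6.** *Let $k\ge3$, $0<\gamma<1$ and $\lambda>0$. Consider the deterministic walk $S_{t+1}=S_t+1$ on $\mathbb Z_n$ with zero rewards, the standard coding and replacing traces. If $n$ is a sufficiently large multiple of $k$, then for every sufficiently small constant step size, $\|\Phi\theta_t\|\to\infty$ for all $\theta_0$ outside a proper subspace.*

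*Proof.* Here $\psi(0)=1-\rho^{n-k+1}$, and $\psi=1-\rho$ on the rest of $I_0$. By (5),

$$
n\,a(\xi)=D(\xi)W(\xi)\Big[(1-\rho)D(\xi)+\big(\rho-\rho^{n-k+1}\big)e^{-\mathrm ic\xi}\Big].
$$

Take $\xi=2\pi/k-2\pi/n$, so that $D(\xi)>0$. As $n\to\infty$, the ratio $n\operatorname{Re}a(\xi)/D(\xi)$ tends to

$$
-\rho\operatorname{Re}\big[W(2\pi/k)e^{\mathrm i\pi/k}\big]
=-\rho\,\frac{(1-\gamma)(1-\rho)\cos\frac\pi k+\gamma\big(\cos\frac\pi k-\cos\frac{3\pi}k\big)}{|1-\rho e^{2\pi\mathrm i/k}|^2}<0 .
$$

Fix $n$ with $\operatorname{Re}a(\xi)<0$. After the first lap the traces are periodic, and each lap multiplies $\theta$ by the same matrix $I-\alpha\,(nA+O(\alpha))$. By continuity of eigenvalues, for all small $\alpha>0$ the induced map on $\mathbb R^p/\ker\Phi$ has an eigenvalue of modulus greater than one. Every single update is invertible when $\alpha<1/k$, and the claim follows. ∎

## Appendix B: General trace rules

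### 1. From one episode to a divergent task

Consider a sequence of feature vectors $\phi_0,\dots,\phi_{T-1}\in\{0,1\}^p$ with traces $z_0,\dots,z_{T-1}$, and put $\phi_T=0$. For $u\in\mathbb R^p$, define

$$
x_t=u^\top\phi_t,\qquad y_t=u^\top z_t,\qquad Q=\sum_{t=0}^{T-1}y_t\,(x_t-\gamma x_{t+1}).
$$

A negative value of $Q$ does not by itself give an unstable eigenvalue. The next lemma produces one by adding short episodes that damp all directions other than $u$.

**Lemma 7.** *Suppose that $Q<0$ for an integer vector $u$ that has at least $\|u\|_\infty$ entries equal to $1$ and at least as many equal to $-1$. Then (1) diverges on an episodic task with linearly independent binary features.*

*Proof.* Let $\mathcal V$ consist of the following binary vectors.

- For every pair of coordinates with $u_j=1$ and $u_l=-1$, take $e_j+e_l$.
- For every coordinate $j$ with $|u_j|\ne1$, take $e_j$ plus $|u_j|$ distinct basis vectors $e_l$ with $u_l=-\operatorname{sign}u_j$.

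A vector is orthogonal to all of $\mathcal V$ exactly when it is a multiple of $u$. Thus $G=|\mathcal V|^{-1}\sum_{v\in\mathcal V}vv^\top$ is positive semidefinite with kernel $\mathbb Ru$.

Define a task as follows. With probability $\varepsilon$, the episode runs through $T$ distinct states with features $\phi_0,\dots,\phi_{T-1}$. Otherwise it visits one further state, whose feature vector is uniform in $\mathcal V$, and terminates. The traces take finitely many values, and $A$ is a positive multiple of

$$
(1-\varepsilon)G+\varepsilon M,\qquad M=\sum_{t<T}z_t(\phi_t-\gamma\phi_{t+1})^\top .
$$

Note that $u^\top Mu=Q$. Expanding the determinant in an orthonormal eigenbasis of $G$ gives

$$
\det\big((1-\varepsilon)G+\varepsilon M\big)=\varepsilon\,\frac{Q}{\|u\|_2^2}\,\det\big(G|_{u^\perp}\big)+O(\varepsilon^2).
$$

This is negative for small $\varepsilon$. Hence $A$ has a negative real eigenvalue, and Theorem 1 applies. The features are linearly independent because $\ker\Phi\subseteq\ker A=\{0\}$. ∎

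### 2. Proof of Theorem 3

By hypothesis there are $F,F'\in\mathcal F$, possibly equal, such that

$$
\Delta(J):=F(J)-\sum_{l\in J}F'(\{l\})
$$

is nonzero for some finite $J$. Choose such a $J$ with $L=\max J$ minimal. The normalization of local rules implies $L\ge1$.

We build an episode with times $0,\dots,L$. A *group* consists of the following features.

- One feature has rule $F$ and $u$-entry $1$. It is active at the times $L-l$ for $l\in J$.
- For each $l\in J$, one feature has rule $F'$ and $u$-entry $-1$. It is active only at time $L-l$.

A group contributes zero to every $x_t$. Its contribution to $y_t$ is $\Delta(J_t)$, where $J_t$ is the set of lags of its first feature at time $t$. Since $\max J_t=t$, this contribution vanishes for $t<L$, and it equals $\Delta(J)$ for $t=L$.

Take $N>1/|\Delta(J)|$ groups. Add one feature with rule $F$ that is active only at time $L$, with $u$-entry $\sigma=-\operatorname{sign}\Delta(J)$. Then $x_t=y_t=0$ for $t<L$, while $x_L=\sigma$ and $y_L=\sigma+N\Delta(J)$. Therefore

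$$
Q=1-N|\Delta(J)|<0 .
$$

All entries of $u$ are $\pm1$ and both signs occur, so Lemma 7 applies. ∎

### 3. Proof of Theorem 4

First let $\gamma=1$, so that $\rho=\lambda$. Consider a sequence of $T=2N+2$ standard basis vectors, all distinct except that $\phi_N=\phi_{N+1}$. On this sequence the rule agrees with (2). Summation by parts, with $y_{-1}=0$, gives

$$
Q=\sum_{t=0}^{T-1}x_t\,(y_t-y_{t-1}).
$$

When a new feature appears, $y_t=\rho y_{t-1}+x_t$. We can then prescribe $y_t$ freely by choosing the corresponding entry of $u$. Such a step contributes

$$
x_t(y_t-y_{t-1})=\frac{1-\rho}2\big(y_t^2-y_{t-1}^2\big)+\frac{1+\rho}2\big(y_t-y_{t-1}\big)^2 . \tag{B1}
$$

Put $\varepsilon=\rho(1-\rho)/2$, and choose $u$ in three stages.

1. In the first $N$ steps, raise $y$ from $0$ to $1$ in equal increments.
2. Give the repeated feature the entry $x=1-\varepsilon-\rho^2$. Its trace is reset at the second visit, so $y_{N+1}=\rho^2+x=1-\varepsilon$. These two steps contribute $x\,(y_{N+1}-y_{N-1})=-\varepsilon x$.
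3. In the last $N$ steps, lower $y$ from $1-\varepsilon$ to $0$ in equal decrements.

Summing (B1) over the first and third stages, we obtain

$$
\begin{aligned}
Q&\le\frac{1-\rho}2\big(1-(1-\varepsilon)^2\big)+\frac2N-\varepsilon\big(1-\varepsilon-\rho^2\big)\\
&=-\varepsilon\rho(1-\rho)+\frac{1+\rho}2\,\varepsilon^2+\frac2N\;\le\;-\varepsilon^2+\frac2N .
\end{aligned}
$$

This is negative for $N>2/\varepsilon^2$.

For this sequence and fixed $\lambda$, the quantity $Q$ is a polynomial in $(u,\gamma)$, homogeneous of degree two in $u$. By rational approximation and scaling, we may take $u$ to be an integer vector. By continuity, $Q$ stays negative for $\gamma$ in some interval $[\gamma_0,1]$ with $\gamma_0<1$.

Finally, append sufficiently many features with $u$-entries $\pm1$ that are never active in the sequence. The sequence still consists of standard basis vectors, so their traces vanish and $Q$ is unchanged. Lemma 7 completes the proof. ∎

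## Appendix C: Proof of Theorem 1

Let $\Pi$ be the orthogonal projection onto $H=(\ker\Phi)^\perp$, and identify $B$ with $\Pi A|_H$. Since $d_t\in H$, the vector $x_t=\Pi\theta_t$ satisfies

$$
x_{t+1}=x_t+\alpha_t\big(R_{t+1}-d_t^\top x_t\big)\Pi z_t .
$$

The map $\Phi$ is injective on $H$ and $\Phi\theta_t=\Phi x_t$, so it suffices to study $x_t$. After appending a constant coordinate equal to one, step $t$ becomes multiplication by $I-\alpha_tM_t$, where

$$
M_t=\begin{pmatrix}\Pi z_td_t^\top&-R_{t+1}\Pi z_t\\0&0\end{pmatrix},\qquad
M:=\langle M_t\rangle=\begin{pmatrix}B&-b\\0&0\end{pmatrix},
$$

and $b=\langle R_{t+1}\Pi z_t\rangle$. The matrices $M_t$ are uniformly bounded.

### 1. Averaging over blocks

We first show that $\sum_t\alpha_t(M_t-M)$ converges w.p.1. Let $T_m=\tau_{m+1}-\tau_m$, and let $Z_m$ be the sum of $M_t-M$ over block $m$. The $Z_m$ are independent, identically distributed and square integrable. They have mean zero by the law of large numbers and the definition of $M$. Since $\alpha_{\tau_m}\le\alpha_m$, the partial sums of $\sum_m\alpha_{\tau_m}Z_m$ form an $L^2$-bounded martingale, which converges w.p.1.

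Replacing $\alpha_t$ by $\alpha_{\tau_m}$ within each block causes a total error of at most a constant times $\sum_mT_m(\alpha_{\tau_m}-\alpha_{\tau_{m+1}})$. Because $T_m$ is independent of $\tau_m$, the expectation of this sum is

$$
\sum_{l\ge0}\mathbb E\big[T_0\mathbf 1\{T_0>l\}\big]\;\mathbb E\sum_m\big(\alpha_{\tau_m+l}-\alpha_{\tau_m+l+1}\big)\le\alpha_0\,\mathbb E\,T_0^2<\infty .
$$

An incomplete block contributes $O(\alpha_mT_m)$. This tends to zero w.p.1, since $\sum_m\alpha_m^2T_m^2$ has finite expectation. The series therefore converges. From now on we fix a trajectory on which it does.

### 2. Comparison with the mean dynamics

Let $t_0=0$, and let $t_{j+1}$ be the first $t$ for which $\sigma_t:=\sum_{u=t_j}^{t-1}\alpha_u\ge1$. For $t_j\le t\le t_{j+1}$, let $U_t$ be the ordered product of the update matrices from time $t_j$ to time $t-1$. Both $\|U_t\|$ and $\sum_u\|U_{u+1}-U_u\|$ are bounded on this window, uniformly in $j$.

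Put $C_t=\sum_{u=t_j}^{t-1}\alpha_u(M_u-M)$. By the previous step, $C_t\to0$ uniformly on the window as $j\to\infty$. Summation by parts yields

$$
\sum_{u=t_j}^{t-1}\alpha_u(M_u-M)U_u=C_tU_t-\sum_{u=t_j}^{t-1}C_{u+1}(U_{u+1}-U_u)=o(1).
$$

Hence $U_t=I-\sum_{u=t_j}^{t-1}\alpha_uMU_u+o(1)$. The matrices $e^{-\sigma_tM}$ satisfy the same relation, with error $O(\sum_{u\ge t_j}\alpha_u^2)=o(1)$. The discrete Gronwall inequality gives $U_t=e^{-\sigma_tM}+o(1)$, that is,

$$
x_t=\big(e^{-\sigma_tB}+o(1)\big)x_{t_j}+\int_0^{\sigma_t}e^{-rB}b\,dr+o(1). \tag{C1}
$$

The errors are uniform on the window and do not depend on $x_{t_j}$. At the end of the window, $\sigma_t\to1$ as $j\to\infty$. We write $y_j=x_{t_j}$.

### 3. Convergence

Suppose that all eigenvalues of $B$ have positive real part, and let $x^*=B^{-1}b$. By (C1),

$$
y_{j+1}-x^*=\big(e^{-B}+o(1)\big)(y_j-x^*)+o(1).
$$

The matrix $e^{-B}$ is a strict contraction in a suitable norm, so $y_j\to x^*$. Then (C1) gives $x_t\to x^*$.

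### 4. Divergence

We use the invariant cone argument of stable manifold theory. Write $H=H^+\oplus H^-$, where $H^+\ne\{0\}$ is the real generalized eigenspace of $B$ for the eigenvalues with negative real part, and $H^-$ is that for the remaining eigenvalues. There are constants $1<\nu<\mu$ and norms such that

$$
\|e^{-B}v\|\ge\mu\|v\|\ \text{ on }H^+,\qquad \|e^{-B}v\|\le\nu\|v\|\ \text{ on }H^- .
$$

Give $H$ the norm $\max(\|v^+\|,\|v^-\|)$, and let $\mathcal C=\{v:\|v^+\|\ge\|v^-\|\}$. By (C1),

$$
y_{j+1}=(e^{-B}+E_j)\,y_j+c_j,
$$

where $E_j\to0$, the $c_j$ are bounded, and neither depends on $\theta_0$. Choose $\varepsilon>0$ with $\nu+2\varepsilon<\mu-2\varepsilon$. Then choose $j_0$ and $K>0$ such that $\|E_j\|\le\varepsilon$ and $\|c_j\|\le\varepsilon K$ for all $j\ge j_0$.

Suppose that $y_j\in\mathcal C$ and $\|y_j\|\ge K$ for some $j\ge j_0$. Then

$$
\|y_{j+1}^+\|\ge(\mu-2\varepsilon)\|y_j\|,\qquad \|y_{j+1}^-\|\le(\nu+2\varepsilon)\|y_j\|. \tag{C2}
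$$

By induction, the orbit remains in $\mathcal C$ and tends to infinity. By (C1), $\|x_t\|\to\infty$ as well.

Call an orbit *exceptional* if no such $j$ exists. An exceptional orbit satisfies

$$
\|y_{j+1}\|\le\max\big(K,\|y_{j+1}^-\|\big)\le(\nu+2\varepsilon)\max\big(K,\|y_j\|\big)
$$

for $j\ge j_0$, so it is $O((\nu+2\varepsilon)^j)$.

The difference of two orbits follows the recursion with $c_j=0$, for which (C2) holds on all of $\mathcal C$. If this difference is a nonzero element of $H^+$ at time $j_0$, it grows at least like $(\mu-2\varepsilon)^j$, and the two orbits cannot both be exceptional. Each translate of $H^+$ therefore contains at most one exceptional value of $y_{j_0}$. These values form a Borel set, which has Lebesgue measure zero by Fubini's theorem.

The linear part of update $t$ on $H$ has determinant $1-\alpha_td_t^\top z_t$, which is positive when $\alpha_0<\bar\alpha$. Hence $\theta_0\mapsto y_{j_0}$ is a surjective affine map, and the exceptional $\theta_0$ form a null set. This holds for almost every trajectory. A second application of Fubini's theorem shows that, for almost every $\theta_0$, we have $\|\Phi\theta_t\|\to\infty$ w.p.1. ∎
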